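\documentclass{article}

\usepackage{times}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\aff}{\operatorname{aff}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{The Divergence Criterion for Filtered Smoothing\\ Without Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Conditioning Gaussian noise on a feasible set can make two centers easier to
distinguish. Khilji, Furutanpey, and Dustdar proved that the Gaussian KL and
R\'enyi bounds survive conditioning exactly when the probability of retention
is log-concave in the center. Their proof differentiates that probability
under the integral sign, identifies the gradient, and compares its logarithm
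with tangent planes. We prove the full theorem without these steps. For three
collinear centers, a weighted sum of two log likelihood ratios is constant on
the retained set. Its expectation turns the KL bound into concavity. Its
exponential turns concavity into the R\'enyi bounds. One use of Jensen's
inequality closes the cycle. The argument needs neither differentiability nor
continuity of the retention probability, and it never evaluates an individual
KL divergence.
\end{abstract}

\section{Introduction}

A smoothing certificate relies on nearby Gaussian centers being hard to tell
apart \citep{cohen2019,li2019}. A filter can destroy this property. Take unit
noise on the line and move its center from $0$ to $1$. The KL divergence is
$0.5$. Now keep only proposals with $|z|\geq2$, and let $Z$ be a survivor at
center $0$. By symmetry the divergence becomes
$\log\E\cosh Z\geq\log\cosh2>1.3$.

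\citet{khilji2026} study such two-tailed filters and determine exactly which
retained sets avoid the increase. Their Theorem~1 makes three properties
equivalent. These are concavity of the log retention probability, the Gaussian
KL bound, and the Gaussian R\'enyi bounds of all finite positive orders.

Their proof follows the standard treatment of exponential families
\citep{nielsen2011renyi}, which uses two formulas. A R\'enyi divergence
measures the gap between the log normalizer and a chord. A KL divergence
measures the gap to a tangent. The chord formula is algebra. The tangent
formula needs differentiation under the integral and a computation of the
gradient. The first-order characterization of concavity then joins the two.

We show that the tangent half of this argument can be deleted. The theorem
quantifies over all pairs of centers, so no single KL divergence has to be
computed. We apply the KL hypothesis twice, from an intermediate center to the
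two ends of a segment. The random terms cancel before any expectation is
taken, and the chord inequality remains. The cancellation is known in
information geometry \citep{nielsen2011burbea,brekelmans2020}. Our
contribution is to let it carry the whole equivalence.

\paragraph{Contributions.}
\begin{itemize}
  \item We prove Theorem~1 of \citet{khilji2026}, with its original hypotheses
  and conclusions, from one pointwise identity and Jensen's inequality. The
  complete proof is Appendix~\ref{app:main}.
  \item We show from the same identity that a global quadratic bound at any
  one order gives the bound at every order, with the same constant. The main
  proof does not use this addition.
\end{itemize}

\section{Conditioned Gaussian laws}
\label{sec:setting}

Let $K$ be a measurable subset of a finite-dimensional Euclidean space and put
$H=\aff(K)$. All densities and integrals refer to Lebesgue measure on $H$, and
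$K$ is assumed to have positive measure. For $\sigma>0$ write
\[
 \gamma(a,b)=\frac{\|a-b\|^2}{2\sigma^2}.
\]
The proposal law $G_a$ at center $a\in H$ has density
$(2\pi\sigma^2)^{-\dim H/2}e^{-\gamma(a,z)}$. Following
\citet{khilji2026}, we call $G_a(K)$ the occupancy. It lies in $(0,1]$, so
$\ell(a)=\log G_a(K)$ is finite. The retained law $Q_a=G_a(\cdot\mid K)$ has
density
\begin{equation}
\label{eq:density}
 q_a(z)=(2\pi\sigma^2)^{-\dim H/2}\,e^{-\gamma(a,z)-\ell(a)},\qquad z\in K.
\end{equation}
Its KL divergence and its R\'enyi divergences of positive order $\alpha\neq1$
are
\[
 D_1(Q_a\|Q_b)=\int_Kq_a\log\frac{q_a}{q_b},\qquad
 D_\alpha(Q_a\|Q_b)=\frac1{\alpha-1}\log\int_Kq_a^\alpha q_b^{1-\alpha}.
\]
Without a filter, the divergence of order $\alpha$ equals $\alpha\gamma(a,b)$.
We therefore define the \emph{slack}
\[
 S_\alpha(a,b)=\alpha\gamma(a,b)-D_\alpha(Q_a\|Q_b),\qquad 0<\alpha<\infty.
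\]
The Gaussian bound holds for a pair exactly when its slack is nonnegative.

\section{One identity links occupancy to both divergences}
\label{sec:main}

Take $a,b\in H$ and a finite positive order $\alpha\neq1$. The point
$c=\alpha a+(1-\alpha)b$ lies in $H$, and the three centers satisfy
\begin{equation}
\label{eq:three}
 \underbrace{\alpha S_1(c,a)+(1-\alpha)S_1(c,b)}_{\text{KL slack}}
 =\underbrace{\ell(c)-\alpha\ell(a)-(1-\alpha)\ell(b)}_{\text{chord gap }J}
 =\underbrace{(1-\alpha)S_\alpha(a,b)}_{\text{R\'enyi slack}}.
\end{equation}
Both equalities express one fact. The ratio $q_c/(q_a^\alpha q_b^{1-\alpha})$
is constant on $K$.

\begin{theorem}[Divergence criterion of Khilji, Furutanpey, and Dustdar]
\label{thm:main}
For every measurable $K$ of positive measure in $H=\aff(K)$ and every
$\sigma>0$, each of these statements implies the other two.
\begin{enumerate}
 \item[(i)] The log occupancy $\ell$ is concave on $H$.
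 \item[(ii)] All $a,b\in H$ satisfy
 $\KL(Q_a\|Q_b)\leq\|a-b\|^2/(2\sigma^2)$.
 \item[(iii)] All $a,b\in H$ and $\alpha\in(0,\infty)$ satisfy
 $D_\alpha(Q_a\|Q_b)\leq\alpha\|a-b\|^2/(2\sigma^2)$, where $D_1=\KL$.
\end{enumerate}
\end{theorem}

The proof reads \eqref{eq:three} from left to right. Nonnegative KL slack
gives $J\geq0$ for $0<\alpha<1$, which is the definition of concavity.
Concavity gives $J$ the sign of $1-\alpha$, so the R\'enyi slack is
nonnegative. Order one follows because KL is at most every divergence of
higher order. Appendix~\ref{app:main} proves the identity and the theorem.

\section{Transferring a bound between orders}
\label{sec:orders}

The certificate of \citet{li2019} optimizes over R\'enyi orders, so it is
useful to obtain all orders from one. Identity~\eqref{eq:three} allows any
starting order and any multiple of the Gaussian rate.

\begin{proposition}[One order determines the rest]
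\label{prop:orders}
Fix $\Lambda>0$ and $o\in H$. For each fixed $\alpha\in(0,\infty)$, the bound
\begin{equation}
\label{eq:scaled}
 D_\alpha(Q_a\|Q_b)\leq\Lambda\alpha\gamma(a,b)\qquad\text{for all }a,b\in H
\end{equation}
holds if and only if $\ell_\Lambda=\ell-(\Lambda-1)\gamma(o,\cdot)$ is concave
on $H$. In particular, its validity does not depend on $\alpha$.
\end{proposition}

One can also deduce this from the Hessian identity and local covariance
expansion of \citet[Proposition~4 and Appendix~A]{khilji2026}. The proof in
Appendix~\ref{app:orders} uses neither.

\section{Related work}

Theorem~\ref{thm:main} and its setting are due to \citet{khilji2026}. The
right equality in \eqref{eq:three} is their R\'enyi formula, and we keep their
sign check for it. That formula specializes the classical expression for
exponential families \citep{liese1987,nielsen2011renyi}. Privacy analyses
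bound R\'enyi divergences through smoothness of a log normalizer
\citep[Appendix~I]{wang2019} and prove the Gaussian rate for truncation to an
interval \citep{fu2023,hu2024}.

The left equality also has close precedents. A R\'enyi divergence is a
weighted combination of two KL divergences from a geometric mixture. See
\citet{shayevitz2010} and \citet[Theorem~30]{vanerven2014}.
\citet[Section~III]{nielsen2011burbea} observe that gradients cancel in the
corresponding sum of Bregman divergences. Closest to \eqref{eq:three},
\citet{brekelmans2020} equate a weighted KL sum, a Jensen gap of the log
normalizer, and a scaled R\'enyi divergence. They reach the first equality
through Bregman divergences. We make the cancellation in the densities, where
no gradient has yet appeared, and subtract the Gaussian value from each term.

Our use of Jensen's inequality is the usual proof that R\'enyi divergence
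increases with its order \citep[Theorem~3]{vanerven2014}. The passage from one
chord weight to all weights in Proposition~\ref{prop:orders} is a classical
result of the type proved by \citet{bernstein1915}. We include both arguments.

\section{Limitations and conclusion}

We reprove the divergence criterion only. The event comparisons, joint-mass
certificate, and trajectory theorem of \citet{khilji2026} are separate
results. Their derivative calculations remain useful for relating divergence
to conditional covariance. The new proof gives no additional way to decide
whether a particular filter has log-concave occupancy.

The criterion itself needs no calculus on the occupancy. KL slack, concavity,
and R\'enyi slack are three readings of a single constant attached to three
collinear centers.

\clearpage
\appendix

\section{The three-center identity and the criterion}
\label{app:main}

\begin{proof}[Proof of \eqref{eq:three}]
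For $x\in H$ and $z\in K$, expanding $\|z-x\|^2$ around $c$ in
\eqref{eq:density} gives
\[
 \log\frac{q_c(z)}{q_x(z)}
 =\gamma(c,x)+\ell(x)-\ell(c)-\frac{\langle x-c,z-c\rangle}{\sigma^2}.
\]
This is affine in $z$, so it is integrable under $G_c$ and hence under $Q_c$.
Add the cases $x=a$ and $x=b$ with weights $\alpha$ and $1-\alpha$. Since
$a-c=(1-\alpha)(a-b)$ and $b-c=-\alpha(a-b)$, the inner products cancel. Thus,
everywhere on $K$,
\begin{equation}
\label{eq:constant}
 \alpha\log\frac{q_c}{q_a}+(1-\alpha)\log\frac{q_c}{q_b}=\Gamma-J,
\end{equation}
where
\[
 \Gamma=\alpha\gamma(c,a)+(1-\alpha)\gamma(c,b)=\alpha(1-\alpha)\gamma(a,b).
\]
The expectation of \eqref{eq:constant} under $Q_c$ is
\[
 \alpha D_1(Q_c\|Q_a)+(1-\alpha)D_1(Q_c\|Q_b)=\Gamma-J.
\]
With the first expression for $\Gamma$, this is the left equality in
\eqref{eq:three}. Exponentiating \eqref{eq:constant} instead gives
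$q_a^\alpha q_b^{1-\alpha}=e^{J-\Gamma}q_c$. Since $q_c$ integrates to one,
\[
 (1-\alpha)D_\alpha(Q_a\|Q_b)=\Gamma-J.
\]
With the second expression for $\Gamma$, this is the right equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (ii). The left equality in \eqref{eq:three} gives $J\geq0$ for all
$a,b\in H$ and $0<\alpha<1$. This is (i).

Assume (i). Then $J\geq0$ for $0<\alpha<1$. For $\alpha>1$, concavity at
$a=\alpha^{-1}c+(1-\alpha^{-1})b$ gives $J\leq0$. The right equality in
\eqref{eq:three} therefore gives $S_\alpha(a,b)\geq0$ for every
$\alpha\neq1$. For $\alpha>1$, Jensen's inequality now yields
\[
 D_1(Q_a\|Q_b)
 =\frac{\E_{Q_a}\log\bigl[(q_a/q_b)^{\alpha-1}\bigr]}{\alpha-1}
 \leq\frac{\log\E_{Q_a}\bigl[(q_a/q_b)^{\alpha-1}\bigr]}{\alpha-1}
 =D_\alpha(Q_a\|Q_b)\leq\alpha\gamma(a,b).
\]
As $\alpha>1$ is arbitrary, $D_1(Q_a\|Q_b)\leq\gamma(a,b)$. This proves (iii),
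whose case $\alpha=1$ is (ii).
\end{proof}

\section{General rates and a single order}
\label{app:orders}

\begin{proof}[Proof of Proposition~\ref{prop:orders}]
Replace $\ell$ by $\ell_\Lambda$, and replace $\gamma$ by $\Lambda\gamma$ in
the definition of the slack. This adds $(\Lambda-1)\Gamma$ to each of the
three expressions in \eqref{eq:three}. For the outer two, use the two formulas
for $\Gamma$. For the middle one, use
$\alpha\gamma(o,a)+(1-\alpha)\gamma(o,b)=\gamma(o,c)+\Gamma$. The identity
therefore persists, and so does the proof of Theorem~\ref{thm:main}. Concavity
of $\ell_\Lambda$ implies \eqref{eq:scaled} at every order, and the converse
holds at order one.

Now assume \eqref{eq:scaled} at one order $\alpha\neq1$, and put
$\theta=\min\{\alpha,1/\alpha\}\in(0,1)$. The right equality in the modified
identity gives
\begin{equation}
\label{eq:one-weight}
 \ell_\Lambda(\theta x+(1-\theta)y)
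 \geq\theta\ell_\Lambda(x)+(1-\theta)\ell_\Lambda(y)
 \qquad\text{for all }x,y\in H.
\end{equation}
For $\alpha<1$, take $(a,b)=(x,y)$. For $\alpha>1$, take
$(a,b)=(\theta x+(1-\theta)y,\,y)$, so that $c=x$.

Fix $v,w\in H$ and define, for $t\in[0,1]$,
\[
 h(t)=\ell_\Lambda((1-t)v+tw)-(1-t)\ell_\Lambda(v)-t\ell_\Lambda(w).
\]
Some bounded subset of $K$ has positive measure. On that subset, the Gaussian
densities with centers between $v$ and $w$ share a positive lower bound. Hence
$m=\inf h$ is finite. Also $h(0)=h(1)=0$, so $m\leq0$. Every $t\in[0,1]$ can
be written as $\theta\cdot0+(1-\theta)u$ or as $\theta u+(1-\theta)\cdot1$
with $u\in[0,1]$. By \eqref{eq:one-weight}, either $h(t)\geq(1-\theta)m$ or
$h(t)\geq\theta m$. Thus $m\geq\max\{\theta,1-\theta\}\,m$, which forces
$m=0$. So $h\geq0$, and $\ell_\Lambda$ is concave.
\end{proof}

\section{Relation of the proof to the earlier argument}
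\label{app:comparison}

Table~\ref{tab:steps} lists the steps that each proof needs for
Theorem~\ref{thm:main}. It leaves out the higher derivatives and covariance
identity of \citet{khilji2026}, which serve their other results. Their
argument can be shortened by quoting standard exponential-family theory for
the first three rows, but it then still depends on those facts.
Appendix~\ref{app:main} does not.

\begin{table}[ht]
\centering
\caption{Steps in the two proofs of Theorem~\ref{thm:main}.}
\label{tab:steps}
\smallskip
\begin{tabular}{@{}
>{\raggedright\arraybackslash}p{.25\linewidth}
>{\raggedright\arraybackslash}p{.37\linewidth}
>{\raggedright\arraybackslash}p{.30\linewidth}@{}}
\toprule
Step & \citet{khilji2026} & Appendix~\ref{app:main} \\
\midrule
Differentiability of $\ell$
& Domination by a wider Gaussian and differentiation under the integral
& Not needed \\
\addlinespace
Gradient of $\ell$
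& Identified through the conditional mean
& Not needed \\
\addlinespace
Value of one KL divergence
& Gaussian term plus a Taylor remainder of $\ell$
& Not needed \\
\addlinespace
KL bound gives concavity
& First-order characterization of concavity
& Expectation of \eqref{eq:constant} \\
\addlinespace
Concavity gives orders $\alpha\neq1$
& Separate completion of squares and a sign check
& Exponential of \eqref{eq:constant} and the same sign check \\
\addlinespace
Concavity gives order one
& Tangent-plane inequality
& Jensen's inequality \\
\bottomrule
\end{tabular}
\end{table}

\end{document}
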